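# On Compressed Least Squares with Logarithmically Many Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed least squares (CLS) replaces a design matrix with $d$ columns by $k$ random linear combinations of these columns. With Gaussian combinations it competes with principal components regression, and Slawski asked how much randomness this requires. We answer the question in terms of random bits. For all sufficiently large $k\le d$, we construct an explicit $d\times k$ matrix from $O(\log d)$ bits. For every fixed design and every fixed coefficient vector, its excess risk is, with probability $1-o(1)$, at most $1+o(1)$ times the expected excess risk of Gaussian CLS with $(1-o(1))k$ projections. The error terms depend only on $k$, and nothing is assumed about the spectrum or the coherence of the design. If $k=d^{o(1)}$, the construction uses $(1+o(1))\log_2 d$ bits, asymptotically the cost of drawing a single column. We also show that $\log_2 d-2$ bits are necessary whenever $k<d$.

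## 1 Introduction

Principal components regression (PCR) and compressed least squares (CLS) both regress the response on $XR$, where $X\in\mathbb R^{n\times d}$ is the design and $R$ has few columns. PCR computes $R$ from the singular value decomposition of $X$, whereas CLS draws $R$ without looking at the data [18, 21, 24]. Slawski [23] showed that $O(r\log n)$ sub-Gaussian projections give a risk bound resembling that of PCR with $r$ components. He also showed that sampling columns of $X$ can be worse, and closed by asking how much randomness the subspace must carry for the link with PCR to survive.

Here randomness is measured in bits. A dense sign matrix uses $dk$ bits, and column subsampling uses about $k\log(d/k)$. The target is the performance of Gaussian projections on each individual regression problem, including the leading constant.

*Contributions and Related Work.* The bias of Gaussian CLS is governed by ridge regression with $k$ degrees of freedom; see [9, 20], and [10, 26] for recent work on the Gaussian benchmark in low-rank approximation. Our main result attains this ridge bound with an explicit matrix generated from $O(\log d)$ bits. It holds for every fixed design and signal, with probability tending to one and up to factors tending to one as $k\to\infty$. The number of bits has optimal order for all large $k<d$, and optimal leading constant if also $k=d^{o(1)}$. The same matrix gives a bound for all signals simultaneously, at the price of a factor $(\log k)^{O(1)}$. We know of no earlier explicit construction with $O(\log d)$ bits that attains the signal-wise bound, even up to constant factors.

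Several tools come from other work. The first reduction of the dimension adapts Indyk's embedding [17], as was done for Johnson–Lindenstrauss maps in [19]. We obtain matrix samplers [12, 25] from the quantum-proof extractor of [2]; the correspondence between these objects is studied in [6]. Random sums of Pauli matrices serve as substitutes for Gaussian matrices in [4]. The splitting into raising and lowering operators, and its control by a partial transpose, follow Bandeira et al. [1]; see also [16].

Three steps are added here. We show that a logarithmic seed makes the partial transposes small relative to an arbitrary design. We deduce a sharp resolvent bound from moments of order $o(\log k/\log\log k)$. Finally, we use $o(k)$ further columns to handle the small eigenvalues that such moments cannot exclude.

*Outline.* §2 gives background, and §3 contains the main result and its consequences. §4 discusses extensions and limitations, and §5 concludes. The proofs are in the appendix.

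*Notation.* Logarithms have base two, and $[m]=\{1,\dots,m\}$. For a matrix $A$, $P_A$ is the orthogonal projection onto its range, $\|A\|$ is its spectral norm, and $\|A\|_F$ is its Frobenius norm, with inner product $\langle\cdot,\cdot\rangle_F$. We call $A$ a contraction if $\|A\|\le1$. The semidefinite order is $\preceq$. The constants $C,C_1,\dots$ and those in $O(\cdot)$ are absolute.

## 2 Background

### 2.1 General setting

We use the fixed design setting of [23]. The response has uncorrelated noise of variance $\sigma^2$, and $Xw^*$ is its best linear predictor. Least squares on $XR$ has excess risk

$$
\mathcal E(R)=\operatorname{bias}(R)+\sigma^2\frac{\operatorname{rank}(XR)}n,\qquad 
\operatorname{bias}(R)=\frac{\|(I-P_{XR})Xw^*\|_2^2}n. \tag{1}
$$

Let $X=U\Sigma V^\top$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Put $\alpha^*=V^\top w^*$, and let $\Delta_r$ be the residual of the best rank-$r$ approximation of $X$. The bound for PCR in [23] is

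$$
\mathcal E(V_r)\le\|\alpha^*\|_\infty^2\frac{\|\Delta_r\|_F^2}n+\sigma^2\frac rn. \tag{2}
$$

### 2.2 Excess risk of Gaussian CLS

For $\lambda>0$, define

$$
M_\lambda=\lambda(XX^\top+\lambda I)^{-1},\qquad 
\operatorname{df}(\lambda)=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}.
$$

Then

$$
(Xw^*)^\top M_\lambda Xw^*=\sum_j(\alpha_j^*)^2\frac{\lambda\sigma_j^2}{\sigma_j^2+\lambda}. \tag{3}
$$

For a Gaussian $d\times k$ matrix $G$, the approximation $\mathbf E[I-P_{XG}]\approx M_\lambda$ with $\operatorname{df}(\lambda)=k$ is established in [9] under a stable rank condition. Our comparison needs one direction of it for every spectrum.

**Proposition 1.** *Let $G\in\mathbb R^{d\times k}$ have i.i.d. $N(0,1)$ entries. If $\operatorname{df}(\lambda)\ge k+3$, then $\mathbf E[I-P_{XG}]\succeq M_\lambda$.*

A bound on $\|(I-P_{XR})X\|_F^2$ does not yield (3), because it controls only the sum of the biases over an orthonormal basis of coefficient vectors. In the ridge formula this sum equals $k\lambda/n$, while each term is at most $\lambda/n$. Passing through the Frobenius norm can therefore lose a factor $k$.

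### 2.3 Existing bounds on the amount of randomness

CountSketch needs $O(\log d)$ bits, but it requires on the order of $r^2$ columns to embed an $r$-dimensional subspace [7, 22]. Nelson and Nguyen [22] obtain nearly linear dimension with $O(\log r\log d)$ bits. Chenakkod et al. [5] obtain $O(r)$ columns with polylogarithmically many bits. These last two analyses use moments of logarithmic order to control all singular values.

Algebraic rank condensers [8, 11, 13] have logarithmic seeds. They preserve rank, which does not bound the bias when $X$ is only close to a matrix of low rank.

## 3 Analysis of CLS with a short seed

### 3.1 Requirements on the random projections

**Definition 1.** A random $d\times k$ matrix $R$ is *explicit* if a deterministic algorithm computes it in time polynomial in $d$ from $d$, $k$ and a string of independent fair bits. The length of this string is denoted by $\operatorname{bits}(R)$.

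In particular, the algorithm sees neither the data nor a stored table of random numbers.

### 3.2 Main result

Put

$$
\varepsilon_k=5(\log k)^{-1/8},\qquad \delta_k=\exp\{-(\log k)^{1/5}\},\qquad L=\log k+\log\log d .
$$

**Theorem 1.** *There are absolute constants $C$ and $k_0$ such that, for all $k_0\le k\le d$, there is an explicit $d\times k$ matrix $R$ with*

$$
\operatorname{bits}(R)\le\log d+CL\log\Big(2+\frac{\log d}{L}\Big) \tag{4}
$$

*and the following property. Fix $X\in\mathbb R^{n\times d}$, a number $\lambda>0$ with $\operatorname{df}(\lambda)\le(1-\varepsilon_k)k$, and a matrix $F$ with $n$ rows. With probability at least $1-\delta_k$,*

$$
\|(I-P_{XR})F\|_F^2\le(1+\varepsilon_k)\operatorname{tr}(F^\top M_\lambda F) \tag{5}
$$

*and*

$$
I-P_{XR}\preceq(\log k)^C M_\lambda. \tag{6}
$$

*If (4) is relaxed to $\operatorname{bits}(R)\le C\log d$, then $R$ can be chosen with at most $(\log k)^C$ nonzero entries per row.*

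The right side of (4) is always $O(\log d)$, and it is $(1+o(1))\log d$ when $k=d^{o(1)}$. The next statement shows that the term $\log d$ cannot be reduced.

**Proposition 2.** *Let $r\le k<d$, and let $R\in\mathbb R^{d\times k}$ be any function of $t$ fair bits. There are a design of rank at most $r$ and a vector $w^*$ such that*

$$
\mathbf P(\operatorname{bias}(R)>0)\ge\min\Big\{1,\ \frac{rd}{2k}\,2^{-t}\Big\}.
$$

*In particular, if $r\ge k/2$ and $t\le\log d-2$, the bias is positive for every seed.*

On this design, PCR and Gaussian CLS with $r$ components have zero bias. Rescaling $w^*$ thus makes the ratio of the risks arbitrarily large.

### 3.3 Comparison with Gaussian CLS and PCR

**Statistical performance.** In both corollaries, $k_0\le k\le d$ and $R$ is the matrix of Theorem 1.

**Corollary 1.** *Let $G$ be a Gaussian matrix with $k'=\lfloor(1-\varepsilon_k)k\rfloor-3$ columns. For every fixed $X$, $w^*$ and $\sigma$, with probability at least $1-\delta_k$,*

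$$
\mathcal E(R)\le(1+2\varepsilon_k)\,\mathbf E[\mathcal E(G)].
$$

**Corollary 2.** *Let $r<k_*=(1-\varepsilon_k)k$ and put $c_{r,k}=(1+\varepsilon_k)\{1+r/(k_*-r)\}$. For every fixed $X$ and $w^*$, each of the bounds*

$$
\|(I-P_{XR})X\|_F^2\le c_{r,k}\|\Delta_r\|_F^2,\qquad
\mathcal E(R)\le c_{r,k}\|\alpha^*\|_\infty^2\frac{\|\Delta_r\|_F^2}n+\sigma^2\frac kn
$$

*holds with probability at least $1-\delta_k$.*

When $r/k$ stays bounded away from one, $c_{r,k}$ agrees asymptotically with the Gaussian factor $1+r/(k-r-1)$ of Halko, Martinsson and Tropp [15]. The second bound has the form of (2), including the norm $\|\alpha^*\|_\infty$. The bound for CLS in [23] has $\|w^*\|_2$ in its place.

**Computational cost.** With the sparse version of $R$, forming $XR$ takes $(\log k)^{O(1)}$ operations per nonzero entry of $X$. In both versions, the fitted predictor is determined by $k$ coefficients and the seed.

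### 3.4 The construction

Up to padding with zero columns,

$$
R=Q_0Q_1\,[\,T^\top\ \ Q_2\,], \tag{7}
$$

where the four matrices are independent. The matrix $Q_0$ lowers the dimension to $k^{O(1)}$, and $Q_1$ lowers it to $k(\log k)^{O(1)}$.

The block $T^\top$ supplies almost all columns of $R$. It is a signed sum of polylogarithmically many truncated Pauli matrices. We show that it obeys the Gaussian resolvent bound once a small multiple $\tau$ of the uncompressed Gram matrix is added as a regularizer.

Relative to what $T^\top$ has already captured, this regularizer has only $O(\tau k)$ degrees of freedom. A wasteful sketch $Q_2$ with $o(k)$ columns is therefore enough to replace it. Consequently, we never have to bound the smallest singular value of the main block.

## 4 Further topics

### 4.1 Can another distribution do better?

Fix $\Sigma$ and $\alpha^*$, draw $V$ uniformly, and put $w^*=V\alpha^*$. For any $d\times k$ matrix $R$ independent of $V$, rotational invariance shows that the range of $V^\top R$ can be coupled to lie in that of a Gaussian matrix with $k$ columns. Hence there is a $V$ for which the expected bias of $R$ is at least that of Gaussian CLS. Arguments of this kind are used in [10].

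Thus no data-independent distribution improves on the Gaussian bias for all designs with a given spectrum, however many bits it uses.

### 4.2 Random design

Suppose the predictor vector has second moment matrix $\Gamma$. The best predictor with coefficients in the range of $R$ has approximation error $\|(I-P_{\Gamma^{1/2}R})\Gamma^{1/2}w^*\|_2^2$. Theorem 1 with $X=\Gamma^{1/2}$ bounds this population quantity as well.

### 4.3 Limitations

The rates $\varepsilon_k$ and $\delta_k$ are slow, and $k_0$ is very large. The construction is not proposed for numerical use, and we report no experiments.

The sharp bound (5) concerns signals fixed in advance. We do not prove that the factor in the simultaneous bound (6) can be made constant with $O(\log d)$ bits. Nor do we claim that $R$ is a two-sided subspace embedding.

## 5 Conclusion

For large $k<d$, a seed of $\Theta(\log d)$ bits is necessary and sufficient to attain the risk of Gaussian CLS on every fixed regression problem, up to factors tending to one. When $k=d^{o(1)}$, the required amount is asymptotically that of one random column index. Column subsampling then consumes far more bits, so its weakness comes from restricting the subspace to coordinate directions.

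## A Proof of Proposition 1

Put $a_i=\sigma_i^2$ for the nonzero singular values, and let $g_i\sim N(0,I_k)$ be the corresponding rows of $V^\top G$. Both matrices in the claim equal the identity on $\operatorname{range}(X)^\perp$. By sign symmetry, $\mathbf E[I-P_{XG}]$ is diagonal in the basis $U$.

Fix $j$ and let $B=\sum_{i\ne j}a_ig_ig_i^\top$, which is invertible almost surely. The Sherman–Morrison formula and Jensen's inequality show that the $j$th diagonal entry is

$$
\mathbf E\frac1{1+a_jg_j^\top B^{-1}g_j}\ge\frac1{1+a_j\mathbf E\operatorname{tr}B^{-1}}.
$$

It remains to prove $\mathbf E\operatorname{tr}B^{-1}\le1/\lambda$.

For $t>0$, put $W=(B+tI)^{-1}$, $v=\operatorname{tr}W$ and $h_i=a_ig_i^\top Wg_i$. For $i\neq j$,

$$
\operatorname{div}_{g_i}(Wg_i)=v-vh_i-a_ig_i^\top W^2g_i,\qquad \nabla_{g_i}v=-2a_iW^2g_i.
$$

Gaussian integration by parts in $\mathbf E[h_iv/(1+a_iv)]$ gives, after rearranging,

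$$
\mathbf E\frac{a_iv^2}{1+a_iv}
=\mathbf E\Big[h_iv+\frac{a_iv}{1+a_iv}\,a_ig_i^\top W^2g_i+\frac{2a_i}{(1+a_iv)^2}\,a_ig_i^\top W^3g_i\Big].
$$

The two fractions on the right are at most $1$ and $1/(2v)$. Summing over $i\ne j$, we also have

$$
\sum_i h_i\le k,\qquad \sum_i a_ig_i^\top W^2g_i\le v,\qquad \sum_i a_ig_i^\top W^3g_i\le v^2.
$$

Thus $\mathbf E[v\,\nu(v)]\le(k+3/2)\mathbf Ev$, where $\nu(v)=\sum_{i\ne j}a_iv/(1+a_iv)$. The function $v\,\nu(v)$ is convex, so

$$
\nu(\mathbf Ev)\le k+3/2<\operatorname{df}(\lambda)-1\le\nu(1/\lambda).
$$

Since $\nu$ is increasing, $\mathbf Ev\le1/\lambda$. Let $t\downarrow0$. ∎

## B Proof of Theorem 1

Throughout, $\ell=\lceil\log k\rceil$ and $k$ exceeds a sufficiently large absolute constant. We write

$$
E(Q,Z)=Z^\top(QQ^\top-I)Z.
$$

We use four known constructions, all computable in polynomial time.

**(F1)** [2, Theorem 1.3 and Proposition 2.1] For $\zeta\ge2^{-\nu^{1/4}}$ there is a map $\operatorname{Ext}:\{0,1\}^\nu\times\{0,1\}^t\to\{0,1\}^{\Omega(\nu)}$ with $t=O(\log(\nu/\zeta))$ and the following property. Let $x$ be uniform on a set $\mathcal B$, and let $\rho_x$ be states on $c$ qubits, where $\log|\mathcal B|-c\ge3\nu/4$. For uniform $a$, the joint state of $\operatorname{Ext}(x,a)$ and $\rho_x$ is within trace distance $\zeta$ of the product of a uniform string and $\mathbf E\rho_x$.

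**(F2)** [14] For $h\le\nu$ and $\zeta>0$ there is a map $\operatorname{Ext}$ on $\{0,1\}^\nu\times\{0,1\}^t$, with $t=O(\log(\nu/\zeta))$ and at least $3h/4$ output bits. If $x$ has all point probabilities at most $2^{-h}$ and $a$ is uniform, then $\operatorname{Ext}(x,a)$ is within total variation distance $\zeta$ of uniform.

**(F3)** [3] If $D$ is a power of four, there are orthogonal $D\times D$ matrices $U_1,\dots,U_{D/2}$ such that, for $a\ne b$, all entries of $U_aU_b^\top$ have modulus $D^{-1/2}$.

**(F4)** If $m$ is a power of two, then $D$ variables that are uniform on $[m]$ and $t$-wise independent can be generated from $O(t\log(Dm))$ bits, by evaluating a random polynomial over a finite field.

A *CountSketch* $Q\in\mathbb R^{D\times m}$ has entry $\xi_i$ in position $(i,h(i))$ and zeros elsewhere. The signs $\xi_i$ are 4-wise independent, and independently the $h(i)$ are uniform and pairwise independent. Expanding the square gives

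$$
\mathbf E\{u^\top(QQ^\top-I)v\}^2=\frac1m\sum_{i\ne j}(u_i^2v_j^2+u_iv_iu_jv_j)\le\frac2m\|u\|_2^2\|v\|_2^2. \tag{8}
$$

### Step 1. Reduction to polynomial dimension

**Lemma B.1.** *There is an explicit $d\times D_0$ matrix $Q_0$, with $D_0\le k^{13}$ and seed length bounded as in (4), with the following property. For every $Z$ with $\|Z\|_F^2\le k$, with probability at least $1-2/k$, both $\|E(Q_0,Z)\|$ and $|\operatorname{tr}E(Q_0,Z)|$ are at most $1/k$. With $O(\log d)$ bits, $Q_0$ can be a CountSketch.*

*Proof.* We first arrange that

$$
\mathbf E\big|\|Q_0^\top x\|_2^2-1\big|\le k^{-6}\quad\text{for every unit vector }x. \tag{9}
$$

Call the supremum of the left side the *error* of the map. Composing independent maps with errors $\eta$ and $\eta'$ gives error at most $(1+\eta)(1+\eta')-1$.

Let $J$ be the least power of two above $k^7\log d$, so that $\log J=\Theta(L)$. Pad the dimension to a power of four. While the current dimension $D$ exceeds a sufficiently large fixed power of $J$, perform the following round.

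Map a unit vector $x$ isometrically to $x'=J^{-1/2}(U_1x,\dots,U_Jx)$. Fewer than $\sqrt D$ coordinates satisfy $(x_i')^2>D^{-1/2}$. By (F3), the corresponding rows of the $U_a$ have a Gram matrix of norm at most two. These coordinates therefore carry squared mass at most $2/J$. Hence the distribution $((x_i')^2)_i$ is within total variation distance $2/J$ of one whose probabilities are at most $2D^{-1/2}$.

Take (F2) with $\zeta=1/J$ and $\mu=\lceil\frac14\log D\rceil$ output bits. Here $t=O(\log J)$. Replace $x_i'$ by $2^t$ copies of $2^{-t/2}x_i'$, indexed by $(i,a)$, and group the copies by the value of $\operatorname{Ext}(i,a)$. Output one uniformly chosen group, multiplied by $2^{\mu/2}$. The error is the $\ell_1$ distance between the group masses and the uniform distribution, and so is at most $6/J$.

If the chosen group has more than $J$ times the average size, output zero instead. This adds at most $1/J$ to the error. After padding to a power of four, the new dimension satisfies

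$$
D'\le4J^22^{t-\mu}D\le D^{7/8}.
$$

The round uses $\mu\le\log(D/D')+O(L)$ bits. There are $O(\log(2+(\log d)/L))$ rounds. Their bit costs telescope to (4), and their combined error is $O(k^{-7})$.

Finish with a CountSketch whose width is a power of two in $(k^{13}/2,k^{13}]$. It uses $O(L)$ bits and has error at most $2k^{-13/2}$ by (8). This proves (9). Applied directly in dimension $d$, this CountSketch also satisfies (9).

Now let $z_i$ be the columns of $Z$, and put $E=E(Q_0,Z)$. Polarization gives $\mathbf E|E_{ij}|\le k^{-6}\|z_i\|_2\|z_j\|_2$. By Markov's inequality, with probability at least $1-2/k$,

$$
Y_1:=\sum_{i,j}\|z_i\|_2\|z_j\|_2|E_{ij}|\le k^{-3},\qquad Y_2:=\sum_i|E_{ii}|\le k^{-4}.
$$

Put $c_i=\|Q_0^\top z_i\|_2^2+\|z_i\|_2^2$, so that $E_{ij}^2\le c_ic_j$ and $\sum_ic_i\le2k+Y_2$. Call $i$ bad if $c_i>3\|z_i\|_2^2$; in that case $c_i\le3E_{ii}$. If neither $i$ nor $j$ is bad, then $E_{ij}^2\le3\|z_i\|_2\|z_j\|_2|E_{ij}|$. Therefore

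$$
\|E\|_F^2\le3Y_1+6Y_2(2k+Y_2)\le k^{-2},\qquad|\operatorname{tr}E|\le Y_2.\qquad∎
$$

### Step 2. A matrix sampler

**Lemma B.2.** *For every integer $A\ge1$ there is an $A'$ such that the following holds for large $\ell$ and $\nu\le A\ell$. From $A'\ell$ bits one can generate $y_1,\dots,y_s\in\{0,1\}^\nu$, each uniformly distributed, where $s\le\ell^{A'}$ is a power of two. For every function $\Phi$ from $\{0,1\}^\nu$ to contractions of dimensions at most $2^{A\ell}$,*

$$
\mathbf P\Big(\Big\|\frac1s\sum_a\Phi(y_a)-\mathbf E_y\Phi(y)\Big\|>\ell^{-A}\Big)\le2^{-A\ell}.
$$

*Proof.* Use (F1) with $\zeta=\ell^{-A}/4$ and source length $\nu'$, a multiple of $\ell$ depending on $A$. Choose $\nu'$ large enough that the output has at least $\nu$ bits and $\nu'/4\ge2A\ell+1$. Truncate the output to $\nu$ bits. For uniform $x$, list $y_a=\operatorname{Ext}(x,a)$ over all $a\in\{0,1\}^t$.

Let $\Psi(y)$ be the symmetric dilation of $\Phi(y)-\mathbf E\Phi$. Suppose that the set $\mathcal B$ of failing $x$ has density above $2^{-A\ell}$. For each $x\in\mathcal B$, choose a unit vector $v_x$ with

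$$
\frac1s\sum_av_x^\top\Psi(y_a)v_x>\ell^{-A}.
$$

The states $v_xv_x^\top$ use at most $A\ell+1$ qubits, so (F1) applies. The block diagonal observable with blocks $\Psi(y)$ has norm at most two. Its expectation exceeds $\ell^{-A}$ in the joint state and vanishes in the product state. By (F1), these expectations differ by at most $4\zeta=\ell^{-A}$, a contradiction.

Finally, add the same independent uniform string to every $y_a$. This makes each $y_a$ uniform, and the estimate holds conditionally on the added string. ∎

If $Z$ has $D$ rows, we can write $Z=Z'O^\top$, where $O$ has orthonormal columns and $Z'$ has at most $D$ columns. The next two lemmas hold for $Z$ once they hold for $Z'$. Thus $n$ does not enter the dimension requirement of Lemma B.2.

### Step 3. A one-sided sketch

**Lemma B.3.** *Let $D\le k^{13}$, and let $m\le k^2$ be a power of two. There is an explicit $D\times sm$ matrix $Q$, generated from $O(\ell)$ bits, where $s\le\ell^{C_1}$ is a power of two. It has $s$ nonzero entries per row. If $Z$ is a contraction and $\|Z\|_F^2\le r\le m/(2\ell^2)$, then with probability at least $1-2^{-\ell}-2\ell^2/m$,*

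$$
E(Q,Z)\succeq-\frac2\ell I,\qquad \operatorname{tr}E(Q,Z)\le\frac r\ell .
$$

*Proof.* Let $Q_y$ be the $D\times m$ CountSketch with seed $y$. Use Lemma B.2 to define $Q=s^{-1/2}[Q_{y_1}\cdots Q_{y_s}]$. Then $E(Q,Z)$ is the average of the matrices $E_{y_a}$, where $E_y=E(Q_y,Z)$.

Since $E_y\succeq-I$, its negative part $\Phi(y)$ satisfies $0\preceq\Phi(y)\preceq I$. For a unit vector $x$, summing (8) over the columns of $Z$ gives

$$
\mathbf E\,x^\top\Phi(y)x\le(\mathbf E\|E_yx\|_2^2)^{1/2}\le\sqrt{2r/m}\le1/\ell.
$$

The first claim follows from $E_y\succeq-\Phi(y)$ and Lemma B.2.

Each $y_a$ is uniform. By (8) and Minkowski's inequality, $\operatorname{tr}E(Q,Z)$ therefore has $L^2$ norm at most $r\sqrt{2/m}$. Chebyshev's inequality gives the second claim. ∎

We apply Lemmas B.1 and B.3 through the following observation. For $N\succ0$ and a matrix $Y$, put

$$
Z=Y^\top(N+YY^\top)^{-1/2},\qquad \operatorname{df}(Y;N)=\|Z\|_F^2.
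$$

Then $Z$ is a contraction. If $E(Q,Z)\succeq-\eta I$ with $\eta<1$, then

$$
N+YQQ^\top Y^\top\succeq(1-\eta)(N+YY^\top),\qquad
\operatorname{df}(YQ;N)\le\frac{\operatorname{df}(Y;N)+\operatorname{tr}E(Q,Z)}{1-\eta}. \tag{10}
$$

The first inequality follows by congruence. The second follows by inverting the first and taking the trace against $YQQ^\top Y^\top$.

### Step 4. A short list with small partial transposes

For a tuple $A=(A_1,\dots,A_s)$, let $K(A)$ be the symmetric block matrix whose $(b,a)$ block is $A_a^\top A_b$. Write $A^\top$ for the tuple of transposes.

**Lemma B.4.** *Let $k/2\le\kappa\le k$, and let $D$ be a power of two with $1\le D/\kappa\le\ell^{C_1+3}$. From $O(\ell)$ bits one can generate $\kappa\times D$ matrices $T_1,\dots,T_s$, where $s\le\ell^{C_2}$, each with at most one nonzero entry per column. For every contraction $Z$ with $D$ rows, with probability at least $1-2^{-\ell}$, the matrices $A_a=s^{-1/2}T_aZ$ satisfy*

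$$
\Big\|\sum_aA_a^\top A_a-Z^\top Z\Big\|\le\omega,\qquad \|K(A)\|\le\omega,\qquad\|K(A^\top)\|\le\omega \tag{11}
$$

*and $\|\sum_aA_aA_a^\top\|\le\|Z\|_F^2/\kappa+\omega$, where $\omega=\ell^{-2}$.*

*Proof.* Index coordinates by $\mathbb F_2^{\log D}$. For $y=(u,v)$, define the real Pauli matrix $W_y$ by $W_ye_i=(-1)^{v\cdot i}e_{i+u}$. Put $\varrho=D/\kappa$, and let $T_y$ consist of the first $\kappa$ rows of $\sqrt\varrho\,W_y$.

The $D^2$ matrices $W_y/\sqrt D$ form an orthonormal basis. Hence, for uniform $y$,

$$
\mathbf E\,(T_y)_{ij}(T_y)_{i'j'}=\delta_{ii'}\delta_{jj'}/\kappa.
$$

The matrices $B_y=T_yZ$ thus satisfy $\|B_y\|^2\le\varrho$. For any fixed $\Theta$ of the appropriate size,

$$
\mathbf E B_y^\top\Theta B_y=\frac{\operatorname{tr}\Theta}\kappa Z^\top Z,\qquad
\mathbf E B_y\Theta B_y^\top=\frac{\operatorname{tr}(Z\Theta Z^\top)}\kappa I,\qquad
\mathbf E\langle B_y,\Theta\rangle_F^2\le\frac{\|\Theta\|_F^2}\kappa. \tag{12}
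$$

Consider the following functions of $y$, for *all* Pauli indices $x,x'$:

$$
B_y^\top B_y,\qquad B_yB_y^\top,\qquad B_y^\top B_xB_{x'}^\top B_y,\qquad B_yB_x^\top B_{x'}B_y^\top,
$$

$$
|\langle B_y,B_x\rangle_F|/\kappa,\qquad |\langle B_y,B_xZ^\top Z\rangle_F|/\kappa .
$$

There are at most $6D^4\le2^{9\ell}$ functions, and their norms are at most $\varrho^2$. Apply Lemma B.2 with a sufficiently large constant, and take a union bound. With probability at least $1-2^{-\ell}$, every sample average is within $\zeta=\ell^{-5}$ of its mean.

Put $T_a=T_{y_a}$ and $B_a=B_{y_a}$. The claims about $\sum_aA_a^\top A_a$ and $\sum_aA_aA_a^\top$ follow from (12). Next,

$$
(K(A)^2)_{bc}=\frac1{s^2}\sum_aB_a^\top B_bB_c^\top B_a .
$$

The union bound covers $x=y_b$ and $x'=y_c$, although these depend on the list. By (12), this block has norm at most $s^{-1}(|\langle B_c,B_b\rangle_F|/\kappa+\zeta)$.

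Since $\|B_x\|_F^2\le\kappa\varrho$, the last part of (12) gives $\mathbf E_y|\langle B_y,B_x\rangle_F|\le\sqrt\varrho$ for every $x$. The norm of a symmetric block matrix is at most the largest row sum of its block norms. Therefore

$$
\|K(A)\|^2\le\max_b\sum_c\|(K(A)^2)_{bc}\|\le\frac{\sqrt\varrho}\kappa+2\zeta\le\ell^{-4}.
$$

Similarly, $(K(A^\top)^2)_{bc}=s^{-2}\sum_aB_aB_b^\top B_cB_a^\top$ has norm at most $s^{-1}(|\langle B_c,B_bZ^\top Z\rangle_F|/\kappa+\zeta)$. The same estimate applies. ∎

### Step 5. A resolvent bound from low moments

Let $S=\sum_ag_aA_a$ with $g\in\{\pm1\}^s$, and put $\gamma=\|\sum_aA_aA_a^\top\|$. Let $\mathcal P_q$ be the space of polynomials in $g$ of degree at most $q$, with values in matrices of a fixed size. Equip it with $\langle\psi,\chi\rangle=\mathbf E\langle\psi(g),\chi(g)\rangle_F$ for uniform $g$, and write $|\cdot|$ for the resulting norm.

For a monomial $g_I=\prod_{a\in I}g_a$, set $\partial_ag_I=g_{I\setminus\{a\}}$ if $a\in I$, and $\partial_ag_I=0$ otherwise. Multiplication by $g_a$ is $\partial_a^*+\partial_a$. Thus multiplication by $S$ is $S_++S_-$, where

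$$
S_+=\sum_aA_a\partial_a^*,\qquad S_-=\sum_aA_a\partial_a .
$$

**Lemma B.5.** *Assume (11), and let $\psi\in\mathcal P_q$ with $q\ge1$. Then*

$$
\big||S_+\psi|^2-|Z\psi|^2\big|\le4q\omega|\psi|^2,\qquad |S_-\psi|^2\le(\gamma+3q\omega)|\psi|^2.
$$

*If $\psi=\varphi u$ for a scalar polynomial $\varphi$ and a constant matrix $u$, then $|S_-\psi|^2\le q\omega|\psi|^2$.*

*Proof.* The relation $\partial_a\partial_b^*=\partial_b^*\partial_a+\delta_{ab}(1-2\partial_a^*\partial_a)$ gives

$$
|S_+\psi|^2=\sum_a|A_a\psi|^2+\sum_{a,b}\langle\partial_b\psi,A_a^\top A_b\partial_a\psi\rangle-2\sum_a|A_a\partial_a\psi|^2 . \tag{13}
$$

We have $\sum_a|\partial_a\psi|^2\le q|\psi|^2$. The middle term is a quadratic form in $K(A)$, so its modulus is at most $q\omega|\psi|^2$. The diagonal blocks of $K(A)$ give $\|A_a\|^2\le\omega$, so the last term has modulus at most $2q\omega|\psi|^2$. Together with (11), this proves the first claim.

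The adjoint of $S_-$ is the raising operator of the tuple $A^\top$. Applying (13) to that tuple and $\chi=S_-\psi$ gives

$$
|\chi|^2=\langle\psi,S_-^*\chi\rangle\le\sqrt{\gamma+3q\omega}\,|\psi|\,|\chi|.
$$

Finally, if $\psi=\varphi u$, then $|S_-\psi|^2$ equals the middle term of (13). ∎

**Lemma B.6.** *Let $0<\varepsilon\le1/2$ and $0<\tau\le1$. Let $j,p$ be positive integers, and put $q=4j(p+1)$. Assume that $Z$ is a contraction, that (11) holds with $q\omega\le\varepsilon^2/16$, and that $\gamma\le1-2\varepsilon$. Define*

$$
H=I-(1-\tau)Z^\top Z+\frac2\varepsilon S^\top S.
$$

*Then $H\succeq\tau I$. If the signs are $2q$-wise independent, then for every fixed matrix $u$,*

$$
\mathbf P\big(\operatorname{tr}(u^\top H^{-1}u)>(1+4\varepsilon)\|u\|_F^2\big)\le e^{-\varepsilon p}+\frac{e^{-j\varepsilon^2/18}}{\tau\varepsilon}.
$$

*Proof.* The first claim is immediate. Normalize $\|u\|_F=1$. We first compute with independent signs. Let $\mathcal H$ be the compression to $\mathcal P_q$ of multiplication by $H$.

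Since $S_+\psi=S\psi-S_-\psi$,

$$
|S_+\psi|^2\le\frac2\varepsilon|S\psi|^2+\frac{|S_-\psi|^2}{1-\varepsilon/2}.
$$

Let $\mathcal N$ be the operator on $\mathcal P_q$ whose quadratic form is the last term, and put $\theta=1-\varepsilon/4$. Lemma B.5 gives

$$
\mathcal H\succeq\theta I-\mathcal N,\qquad 0\preceq\mathcal N\preceq\frac{1-\varepsilon}{1-\varepsilon/2}I\preceq(1-\varepsilon/2)I.
$$

It also gives $|S\psi|\le(\sqrt{1+\varepsilon/4}+\sqrt{1-\varepsilon})|\psi|\le2|\psi|$. With $\beta=9/\varepsilon$, we obtain

$$
\frac\varepsilon4I\preceq\mathcal H\preceq\beta I,\qquad
\mathcal H^{-1}\preceq(\theta I-\mathcal N)^{-1}\preceq\theta^{-1}\Big(I+\frac4\varepsilon\mathcal N\Big). \tag{14}
$$

For every scalar polynomial $\varphi$ of degree at most $q$, the last claim of Lemma B.5 now yields

$$
\langle\varphi u,\mathcal H^{-1}(\varphi u)\rangle\le\theta^{-1}\Big(1+\frac{8q\omega}\varepsilon\Big)\mathbf E\varphi^2\le(1+\varepsilon)\mathbf E\varphi^2. \tag{15}
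$$

Consider the polynomial $\pi(x)=\{1-(1-x/\beta)^{2j}\}/x$, which satisfies $0\le\pi(x)\le1/x$ on $(0,\beta]$. Put

$$
Y=\operatorname{tr}(u^\top\pi(H)u),\qquad Y'=\|(I-H/\beta)^ju\|_F^2 .
$$

Both have degree at most $4j$ in $g$. Since $H\succeq\tau I$, every sign vector satisfies

$$
\operatorname{tr}(u^\top H^{-1}u)\le Y+Y'/\tau. \tag{16}
$$

Suppose $\deg\varphi\le4jp$. Then $H^i\varphi u\in\mathcal P_q$ for $i<2j$, so

$$
\mathbf E[\varphi^2Y]=\langle\varphi u,\pi(\mathcal H)(\varphi u)\rangle.
$$

By (14) and (15), this lies between $0$ and $(1+\varepsilon)\mathbf E\varphi^2$. Thus multiplication by $Y$, compressed to scalar polynomials of degree at most $4jp$, has norm at most $1+\varepsilon$. This space contains $1,Y,\dots,Y^p$. Hence

$$
\mathbf EY^{2p}\le(1+\varepsilon)^{2p}.
$$

Likewise, $(I-H/\beta)^ju=(I-\mathcal H/\beta)^ju$, and (14) gives

$$
\mathbf EY'\le(1-\varepsilon^2/36)^{2j}\le e^{-j\varepsilon^2/18}.
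$$

The polynomials $Y^{2p}$ and $Y'$ have degree at most $2q$. Both moment bounds therefore hold for $2q$-wise independent signs. By Markov's inequality,

$$
\mathbf P(Y>(1+\varepsilon)^2)\le(1+\varepsilon)^{-2p}\le e^{-\varepsilon p},\qquad
\mathbf P(Y'>\tau\varepsilon)\le\frac{e^{-j\varepsilon^2/18}}{\tau\varepsilon}.
$$

Now use (16) and $(1+\varepsilon)^2+\varepsilon\le1+4\varepsilon$. ∎

### Step 6. Assembling the matrix

Set

$$
\varepsilon=\ell^{-1/8},\qquad j=\lceil\ell^{1/2}\rceil,\qquad p=\lceil\ell^{3/8}\rceil,\qquad \kappa=\lceil(1-\varepsilon)k\rceil.
$$

Then $5\varepsilon\le\varepsilon_k$. Moreover, $q=4j(p+1)=O(\ell^{7/8})$, so $q\omega\le\varepsilon^2/16$ for $\omega=\ell^{-2}$. Choose the matrices in (7) independently as follows.

- $Q_0$ is given by Lemma B.1.
- $Q_1$ is given by Lemma B.3, with $m$ a power of two in $[2\ell^2k,4\ell^2k)$. Its number $D$ of columns satisfies the requirements of Lemma B.4.
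- $T=s^{-1/2}\sum_ag_aT_a$, where the list comes from Lemma B.4. The signs are $2q$-wise independent and independent of the list. They cost $O(q\log s)=o(\ell)$ bits.
- $Q_2$ is given by Lemma B.3, with $D$ rows and with $m$ replaced by the largest power of two $m'\le k\ell^{-C_1-1}$. It has at most $k/\ell$ columns.

The total number of columns is at most $\kappa+k/\ell\le k$. Apart from $Q_0$, the construction uses $O(\ell)$ bits, which proves (4). If $Q_0$ is a CountSketch, every factor has $\ell^{O(1)}$ nonzero entries per row, and so does $R$.

Put $\tau=m'/(4\ell^2k)$, so that $\tau\ge\ell^{-C_1-4}$. We reveal the random matrices in the order listed.

*The first two factors.* Let $X_1=XQ_0Q_1$ and $H_1=\lambda I+X_1X_1^\top$. Apply (10) twice with $N=\lambda I$, first using Lemma B.1 and then Lemma B.3 with $r=k$. Outside the failure events of these lemmas,

$$
H_1\succeq(1-2/\ell)^2(\lambda I+XX^\top),\qquad
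\operatorname{df}(X_1;\lambda I)\le(1-5\varepsilon)k+O(k/\ell)\le(1-4\varepsilon)k. \tag{17}
$$

*The main block.* Put $Z=X_1^\top H_1^{-1/2}$. Lemma B.4 gives (11) and

$$
\gamma\le\frac{1-4\varepsilon}{1-\varepsilon}+\omega\le1-2\varepsilon.
$$

Apply Lemma B.6 with $S=TZ$, once to $u=H_1^{-1/2}F$ and once to $u=Z^\top$. Both matrices are determined before the signs are drawn. Define

$$
N=\lambda I+\frac2\varepsilon X_1T^\top TX_1^\top,\qquad
H_2=H_1^{1/2}HH_1^{1/2}=N+\tau X_1X_1^\top.
$$

Then $H_2\succeq\tau H_1$. Outside the two failure events,

$$
\operatorname{tr}(F^\top H_2^{-1}F)\le(1+4\varepsilon)\operatorname{tr}(F^\top H_1^{-1}F) \tag{18}
$$

and

$$
\operatorname{df}(\sqrt\tau X_1;N)=\tau\operatorname{tr}(ZH^{-1}Z^\top)\le2\tau k=\frac{m'}{2\ell^2}. \tag{19}
$$

*The last block.* By (19), Lemma B.3 and (10) apply to $Q_2$ with $Y=\sqrt\tau X_1$. Outside one more failure event,

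$$
H_3:=N+\tau X_1Q_2Q_2^\top X_1^\top\succeq(1-2/\ell)H_2.
$$

The matrix $H_3-\lambda I$ is positive semidefinite, and its range lies in that of $XR$. Hence $\lambda H_3^{-1}$ is positive definite and acts as the identity on $\operatorname{range}(XR)^\perp$. It follows that

$$
I-P_{XR}\preceq\lambda H_3^{-1}\preceq(1-2/\ell)^{-1}\lambda H_2^{-1}. \tag{20}
$$

Combining (17), (18) and (20) gives (5), since $(1+4\varepsilon)(1-2/\ell)^{-3}\le1+5\varepsilon$. Using $H_2\succeq\tau H_1$ in place of (18) gives $I-P_{XR}\preceq(2/\tau)M_\lambda$, which proves (6).

The failure probabilities sum to at most

$$
\frac{\ell^{O(1)}}k+2e^{-\ell^{1/4}}+\frac2{\tau\varepsilon}e^{-\ell^{1/4}/18}\le\delta_k.\qquad∎
$$

## C Proof of Proposition 2

Let $h=\lfloor(d-1)/k\rfloor$. Then $h\ge1$ and $d\le(h+1)k\le2hk$. Choose $\min\{2^t,rh\}$ seeds and divide them into at most $r$ groups of size at most $h$.

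The matrices in group $i$ have fewer than $d$ columns in total, so some $v_i\ne0$ is orthogonal to all these columns. Let $X$ have rows $v_i^\top$, and choose $w^*$ with $v_i^\top w^*\ne0$ for every $i$.

For a seed in group $i$, the $i$th row of $XR$ vanishes, while the $i$th entry of $Xw^*$ does not. The bias is therefore positive for every chosen seed. ∎

## D Proofs of Corollaries 1 and 2

Suppose first that $\operatorname{rank}(X)\le(1-\varepsilon_k)k$ and that the columns of $F$ lie in $\operatorname{range}(X)$. Then every $\lambda>0$ is allowed in Theorem 1. As $\lambda\downarrow0$, the events (5) decrease and their right sides tend to zero. Thus $(I-P_{XR})F=0$ with probability at least $1-\delta_k$. This settles the bias bounds when $\operatorname{rank}(X)\le k'+3$ in Corollary 1, and when $\Delta_r=0$ in Corollary 2.

For the remaining case of Corollary 1, choose $\lambda$ with $\operatorname{df}(\lambda)=k'+3$. Theorem 1 with $F=Xw^*$ and Proposition 1 give

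$$
\operatorname{bias}(R)\le(1+\varepsilon_k)\,\mathbf E[\operatorname{bias}(G)]
$$

with probability at least $1-\delta_k$. In either case, $\operatorname{rank}(XG)=\min\{k',\operatorname{rank}(X)\}$ almost surely. Hence $\operatorname{rank}(XR)\le(k/k')\operatorname{rank}(XG)$, and $k/k'\le1+2\varepsilon_k$ for large $k$. Now use (1).

For the remaining case of Corollary 2, take $\lambda=\|\Delta_r\|_F^2/(k_*-r)$. Then

$$
\operatorname{df}(\lambda)\le r+\frac{\|\Delta_r\|_F^2}\lambda=k_*,\qquad
\operatorname{tr}(X^\top M_\lambda X)=\lambda\operatorname{df}(\lambda)\le\Big(1+\frac r{k_*-r}\Big)\|\Delta_r\|_F^2.
$$

The first bound is (5) with $F=X$. For the second, take $F=Xw^*$ and observe that (3) is at most $\|\alpha^*\|_\infty^2\,\lambda\operatorname{df}(\lambda)$. ∎
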